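# Conformal Bandwidth: An Electrostatic Law for Information Transport in Scale-Free Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale-Free Attention (SFA) gives every token a global receptive field, but distant tokens are visible only through block means that many queries share. We ask how much a deep SFA network can transmit from one region of an image to another. At width $w$ and depth $T$, the largest possible Jacobian rank between regions $A$ and $B$ is $\Theta(wT^2\operatorname{Cap}(A,B))$, where $\operatorname{Cap}$ is their effective conductance in a grid of unit resistors. The law holds from a shape-dependent depth threshold up to the feature size of the regions, with constants independent of shape and resolution. In $D$ dimensions it becomes $wT^D$ times the conformal capacity. The upper bound allows arbitrary continuous pooling and token updates, and a mean-pooling SFA transformer attains it. Below the threshold, the two directions between a pair of regions can have very different bandwidths. The same capacity bounds the mutual information and cross-covariance that a diffusion sampler can create between two regions.

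## 1 Introduction

Coherent images contain dependencies between distant regions. Some, such as illumination, involve a few numbers. Others, such as a reflection or a repeated texture, involve more numbers as the resolution grows. A global receptive field ensures that distant regions can interact, but does not say how many independent quantities they can exchange.

Huang, You, and Chen (2026) introduced SFA, in which a query reads nearby tokens exactly and distant tokens through the means of blocks whose size is proportional to their distance. Their error bounds compare one SFA head with full attention when the logits vary little within blocks. These bounds leave open what depth contributes: a network could relay fine detail through intermediate tokens and recover what a single layer discards.

A counting heuristic suggests the answer. A hop of length $\ell$ occupies a block of side about $\ell$. A route that crosses an $L\times L$ image in about $T$ hops therefore needs a lane of width about $L/T$. There is room for about $T$ lanes, and each can pipeline about $T$ messages. For general shapes, the lanes must bend, narrow, and widen. We prove that lanes derived from the electric current between the regions are optimal up to a constant factor. We make three contributions.

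**A capacity law.** We determine the bandwidth between regions of arbitrary shape in every dimension $D\ge2$. Although SFA is built on a fixed dyadic grid, its bandwidth is comparable to a conformal invariant. Learned pooling improves it by at most a constant factor.

**A depth threshold.** We show that the threshold in the law cannot be lowered in general. Below it, a small patch can receive far more than it can send.

**Limits on generation.** We bound the statistical dependence that a sampler can create between two regions, with depth replaced by the total number of layers evaluated.

## 2 Related Work

**Communication in neural networks.** Communication arguments give lower bounds for full attention (Sanford et al., 2023) and for log-linear and single-layer sparse attention (Ye et al., 2026). Loukas (2020) bounds the communication capacity of a message-passing network using the product of depth, message size, and a fixed graph cut. Related cut bounds apply to physically embedded attention (Prada and Mali, 2025) and to discrete diffusion (arXiv:2612.09773). Between opposite quarters of an image, a fixed cut gives no better than $O(wTL)$, whereas we obtain $\Theta(wT^2)$ for $T\lesssim L$. Black et al. (2023) use effective resistance in the message-passing graph to bound the Jacobian norm between two nodes. Our law concerns rank between regions, is two-sided, and involves the underlying grid rather than the attention graph.

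**Multiscale operators.** SFA uses a partition like that of Fast Multipole Attention (Kang et al., 2023). In numerical analysis, a product of two $\mathcal H^2$-matrices is known to have an exact representation on a refined block structure (see Börm, 2023). We study many nonlinear layers and arbitrary pairs of regions.

**Flows and conformal capacity.** The observation that long hops consume area underlies the wireless capacity bounds of Gupta and Kumar (2000). Toumpis and Tassiulas (2005) derive electrostatic traffic flows in a continuum model of relay placement, which is the closest precedent for our picture. Moving cuts and pipelined flows come from Ford and Fulkerson (1958). Our block count is a discrete variant of the Sobolev estimates of Nguyen (2006) and Bonk and Saksman (2018), combined with the oscillation argument of Gehring (1962). Lindquist (2016) compares conformal modulus with a weak capacity on multiscale graphs. To our knowledge, conformal capacity has not previously been identified as the bandwidth of a neural architecture.

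## 3 The Bandwidth of Scale-Free Attention

Fix $D\ge2$ and a power of two $L\ge8$. The $N=L^D$ tokens form the grid $V=\{0,\dots,L-1\}^D$, with edges between nearest neighbors along the axes. Connectivity refers to these edges, and distances use the maximum norm. Positive constants $c,C,T_0,T_1$, and those implicit in $\asymp$, depend only on $D$.

### 3.1 The multiscale partition

A *block* is an aligned dyadic cube $Q\subset V$, of side $\ell_Q\in\{1,2,4,\dots,L\}$. For odd $k$, let $kQ$ be the set of tokens within distance $(k-1)\ell_Q/2$ of $Q$. Let $Q_\ell(x)$ be the block of side $\ell$ containing $x$.

The partition $\mathcal P_x$ consists of the singletons in $3Q_4(x)$ and, for $\ell=4,8,\dots,L/4$, the blocks of side $\ell$ in $3Q_{2\ell}(x)\setminus3Q_\ell(x)$. For $D=2$, this is the partition of Huang et al. Every $Q\in\mathcal P_x$ satisfies

$$
x\in15Q,\qquad\text{and}\qquad x\notin3Q\ \text{ if }\ \ell_Q>1. \tag{1}
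$$

With block means $\bar k_Q,\bar v_Q$ of the keys and values, a head of dimension $d$ returns

$$
\sum_{Q\in\mathcal P_x}p_{xQ}\bar v_Q,\qquad p_{xQ}\propto|Q|\exp\big(q_x^\top\bar k_Q/\sqrt d\big),\qquad\sum_Qp_{xQ}=1. \tag{2}
$$

### 3.2 Transformers and summary networks

An *SFA transformer* has width $w\ge11$, split into heads of dimension $d\ge2$. It adds a learned positional embedding to its input and applies $T$ layers. Each layer is a residual multi-head SFA operation followed by a residual ReLU network with biases and one hidden layer of width $4w$. Weights are shared across positions.

Our upper bounds hold for a larger class. In each layer of a *summary network*, every block publishes a vector in $\mathbb R^{2w}$ computed from the states of its tokens. Token $x$ then updates its state using the summaries of $\mathcal P_x$. States may have any finite dimension. The maps may depend on position and layer, and are continuous unless stated otherwise. This class includes SFA with normalization, rotary embeddings, learned pooling, or a separate softmax at each scale.

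### 3.3 Bandwidth and capacity

Let $A,B\subset V$ be disjoint and nonempty. Write $X_A$ for the inputs on $A$ and $Y_B$ for the outputs on $B$. The *bandwidth* is

$$
R_T(A\to B)=\max\ \operatorname{rank}\frac{\partial Y_B}{\partial X_A},
$$

where the maximum is over SFA transformers of width $w$ and depth $T$, and over inputs at which they are differentiable. The same maximum over summary networks is $R_T^*\ge R_T$.

Writing $|\nabla_ef|$ for the absolute increment of $f:V\to\mathbb R$ across an edge, define

$$
\operatorname{Cap}(A,B)=\min\Big\{\sum_e|\nabla_ef|^D:\ f|_A=0,\ f|_B=1\Big\}. \tag{3}
$$

For images, this is the current that flows between electrodes $A$ and $B$ under unit voltage. We also use the scale count

$$
\kappa(A,B)=\sum_K\log_2\frac{2L}{1+\operatorname{diam}K},
$$

where $K$ ranges over the components of $A$ and the components of $B$.

The pair is *$s$-resolved*, for a power of two $s\ge4$, if both regions are unions of blocks of side $s$ and their distance exceeds $s$.

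## 4 Bandwidth and Conformal Structure

**A limit for every pooling rule.** The first result places no restriction on the regions or the depth.

**Theorem 4.1.** *Let $\Psi=T^D\operatorname{Cap}(A,B)+T\kappa(A,B)$. For every $T\ge1$,*

$$
R_T^*(A\to B)\le Cw\Psi.
$$

*Moreover, fix a summary network, an input $X$, and a linear space $E$ of perturbations supported on $A$ with $\dim E>Cw\Psi$. For every $r>0$, some $v\in E$ with $\|v\|_2=r$ satisfies $Y_B(X+v)=Y_B(X-v)$.*

The second statement shows that the obstruction applies to perturbations of every size, even with exact real arithmetic. Appendix A.2 proves both statements with a cut that sweeps through the equipotential surfaces as the layers advance.

**Attainment by mean pooling.** SFA transformers match the leading term.

**Theorem 4.2.** *Let $(A,B)$ be $s$-resolved. If $T_0\le T\le s$ and $T^{D-1}\operatorname{Cap}(A,B)\ge\kappa(A,B)$, then*

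$$
R_T(A\to B)\asymp R_T^*(A\to B)\asymp w\,T^D\operatorname{Cap}(A,B). \tag{4}
$$

Appendix A.5 gives the proof. For resolved pairs, Lemma A.5 shows that (3) is comparable to the continuum capacity $\inf\int|\nabla F|^D$, whose energy is invariant under conformal changes of variable. Refining the grid at fixed shapes increases $s$, preserves $\kappa$, and preserves the capacity up to a constant factor. At a fixed depth in the stated range, additional resolution therefore gains at most a constant factor in bandwidth. Table 1 inserts classical capacity estimates into (4).

*Table 1: Order of the bandwidth under the hypotheses of Theorem 4.2.*

| Regions | Images, $D=2$ | Volumes, $D=3$ |
|---|---|---|
| Opposite quarters of the grid | $wT^2$ | $wT^3$ |
| The two sides of a flat gap of width $g$ | $wT^2L/g$ | $wT^3(L/g)^2$ |
| Two blocks of side $s$ at distance $r>s$ | $wT^2/\log(2r/s)$ | $wT^3/\log^2(2r/s)$ |

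**The depth threshold.** Equation (4) is symmetric in $A$ and $B$, although pooling treats senders and receivers differently. This symmetry can fail at smaller depths.

**Proposition 4.3.** *Let $s\ge4$ be a power of two with $2\le\log_2(L/s)\le s^{D-1}$. Put $A=\{0,\dots,s-1\}^D$ and $B=V\setminus\{0,\dots,2s-1\}^D$. Then $\operatorname{Cap}\asymp1$ and $\kappa\asymp\log(L/s)$. For $T_1\le T\le s$,*

$$
R_T(A\to B)\asymp wT^D,\qquad R_T(B\to A)\asymp w\big(T^D+T\log(L/s)\big).
$$

The patch can receive from a different block at every scale, while all large blocks containing it see the same sum of its values. Hence the term $T\kappa$ in Theorem 4.1 is necessary, and the threshold in Theorem 4.2 has the correct order for this family.

## 5 Consequences for Generation

### 5.1 Reflecting an image

**Corollary 5.1.** *Let $L\ge16$, $A=\{x:x_1<L/4\}$, and $B=\{x:x_1\ge3L/4\}$.*

1. *If $\min(T,L/4)\ge T_1$, then $R_T(A\to B)\asymp w\min(T^D,N)$. A single full-attention layer attains rank at least $cwN$.*
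2. *Suppose a summary network maps every scalar image of unit Euclidean norm supported on $A$ to its mirror image on $B$, with Euclidean error less than one. Then $wT^D\ge cN$.*

The constant output zero has error exactly one. Any worst-case improvement on it requires depth $\Omega(L/w^{1/D})$, compared with $\Omega(L/w)$ from a fixed cut.

### 5.2 Dependence created by a sampler

Consider a sampler that alternates SFA network evaluations with tokenwise updates, at fixed conditioning. It is a summary network whose depth $T$ is the total number of layers evaluated. Any noise injected independently at each token can be included in that token's input.

**Theorem 5.2.** *Let a summary network of depth $T$ receive inputs that are independent across tokens, and let $\Psi$ be as in Theorem 4.1.*

1. *If its maps are measurable, not necessarily continuous, and each summary coordinate uses $b$ bits, then the mutual information satisfies $I(Y_A;Y_B)\le Cbw\Psi$.*
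2. *If its maps are continuous, $X$ is standard Gaussian, and $X\mapsto Y$ is $\Lambda$-Lipschitz in the Euclidean norm, then $\|\operatorname{Cov}(Y_A,Y_B)\|_*\le C\Lambda^2w\Psi$. Here $\|\cdot\|_*$ is the sum of the singular values.*

*Under the hypotheses of Theorem 4.2, summary networks attain both bounds up to constant factors, with $\Lambda=\sqrt2$ in the second.*

For example, a mirror-symmetric texture with one fair bit per mirrored pair has $I(Y_A;Y_B)=N/4$ between opposite quarters. Sampling it requires $\Omega(L/(bw)^{1/D})$ layer evaluations.

## 6 Discussion and Limitations

The bottleneck comes from sharing summaries between queries. Suppose each block mean were replaced by the token whose offset in that block equals the query's offset in its own block of that size. The number of interactions would be unchanged, but a token $x$ in the last quarter could read $x-(3L/4)e_1$ directly. One layer would then have bandwidth of order $wN$. Whether such heads improve generation is an empirical question.

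Our results concern what networks can represent, and we report no training experiments. The constants are large and not optimized. The bounds do not conflict with the FFHQ results of Huang et al.: with 12 layers, 20 sampling steps, and width 384, $wT^2$ is about 28 times the number of values in a $512\times512$ color image. The restriction matters as resolution grows or sampling steps are removed.

The construction uses additive positional embeddings and large finite logits, and omits normalization. The upper bounds do not cover full-attention stages, global text tokens, or content-dependent selection of fine tokens. We do not determine the bandwidth of general shapes outside the depth range of Theorem 4.2.

## 7 Conclusion

Over an explicit range of depths, SFA can transmit on the order of $wT^D\operatorname{Cap}(A,B)$ independent coordinates between two regions. Equipotential surfaces give the upper bound, and current lines give a matching transformer. The same quantity limits the long-range dependence in generated samples.

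## Appendix A. Theoretical Details

**Plan of the proofs.** Appendices A.1 and A.2 prove the upper bound. Appendix A.3 turns disjoint chains of token sets into a transformer, and Appendices A.4 and A.5 find such chains from the current. Appendices A.6 and A.7 prove the remaining statements.

**Conventions and standard tools.** Write $\operatorname{osc}_Sf=\max_Sf-\min_Sf$. Unrestricted sums over $Q$ run over all blocks. The *potential* is a minimizer of (3), which we take to have values in $[0,1]$ by truncation. We use four standard results.

- *Morrey's inequality.* If $p>n$ and $F$ is Lipschitz on a box in $\mathbb R^n$ with sides in $[\ell,17\ell]$, then $(\operatorname{osc}F)^p\le C_{n,p}\ell^{p-n}\int|\nabla F|^p$.
- *The Borsuk–Ulam theorem.* If $\dim E>K$, every continuous map from a centered sphere in $E$ to $\mathbb R^K$ identifies two antipodal points. We apply it as in DeVore et al. (1989).
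- *Menger's theorem.* In a finite graph, the maximum number of vertex-disjoint paths between two vertex sets equals the minimum size of a vertex set meeting all such paths.
- *The Gaussian covariance identity* (see Bobkov et al., 2001). Let $X,X'$ be independent standard Gaussian vectors, and put $X_\rho=\rho X+\sqrt{1-\rho^2}X'$. For Lipschitz maps $F,H$ with Jacobians $\partial F,\partial H$,

$$
\operatorname{Cov}(F(X),H(X))=\int_0^1\mathbb E\big[\partial F(X)\,\partial H(X_\rho)^\top\big]\,d\rho. \tag{5}
$$

### A.1 Counting oscillations across scales

**Lemma A.1.** *Let $g:V\to[0,\infty)$, let $0<a<D$, and let $k$ be odd. Then*

$$
\sum_Q\Big\lfloor\ell_Q^{-a}\sum_{x\in kQ}g(x)\Big\rfloor\le C_{a,k,D}\sum_xg(x)^{D/(D-a)}.
$$

*Proof.* For a block of side $\ell$, tokens with $g(x)\le\ell^{a-D}/(2k^D)$ contribute at most $1/2$ inside the floor. Each nonzero term is therefore at most twice the contribution of the other tokens. A token lies in $kQ$ for at most $k^D$ blocks of each side. The left side is thus at most

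$$
2k^D\sum_{x:g(x)>0}g(x)\sum_{\text{dyadic }\ell>(2k^Dg(x))^{-1/(D-a)}}\ell^{-a}.
$$

The inner geometric series is at most $(2k^Dg(x))^{a/(D-a)}/(1-2^{-a})$. ∎

**Lemma A.2.** *For the potential $f$ and every $\lambda\ge1$,*

$$
\sum_Q\big\lfloor\lambda\operatorname{osc}_{15Q}f\big\rfloor\le C\big(\lambda^D\operatorname{Cap}+\lambda\kappa\big).
$$

*Proof.* First, for every token $x$, the component $U$ of $\{f\ge f(x)\}$ containing $x$ meets $B$. Otherwise $U\ne V$, so $f(x)>0$ and $U$ also avoids $A$. All outside neighbors of $U$ have values below $f(x)$. Lowering $f$ on $U$ by a small constant would then decrease the energy, a contradiction. Thus $U$ contains a component of $B$. Symmetrically, the component of $\{f\le f(x)\}$ containing $x$ contains a component of $A$.

Second, call $Q$ *exceptional* if $17\ell_Q>L$ or if $17Q$ contains a component $K$ of either region. There are at most $C$ blocks of the first kind. For a given $K$, the second condition requires $17\ell_Q\ge1+\operatorname{diam}K$ and holds for at most $17^D$ blocks of each side. Hence there are at most $C\kappa$ exceptional blocks, and they contribute at most $C\lambda\kappa$.

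Third, take any other block $Q$, of side $\ell$. For integers $7\ell<r\le8\ell$, let $\Sigma_r$ be the set of tokens at distance exactly $r$ from $Q$. Apply the first step at a maximum and at a minimum of $f$ on $15Q$. Both resulting connected sets leave $17Q$, so both meet $\Sigma_r$. Therefore

$$
\operatorname{osc}_{15Q}f\le\operatorname{osc}_{\Sigma_r}f.
$$

The tokens within distance $r$ of $Q$ form a box. Since $17\ell\le L$, the grid boundary clips at most one of its two faces in each direction, and its sides have between $8\ell$ and $17\ell$ tokens. The set $\Sigma_r$ is the union of the unclipped faces. Faces in different directions intersect, so any two are joined through at most one other. Thus $\operatorname{osc}_{\Sigma_r}f$ is at most three times the largest oscillation on a face.

Put $p=D-\frac12$. Morrey's inequality, applied to the multilinear interpolant of $f$ on each face, gives

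$$
(\operatorname{osc}_{15Q}f)^p\le C\ell^{1/2}\sum_{e\subset\Sigma_r}|\nabla_ef|^p.
$$

Averaging over the $\ell$ disjoint shells yields

$$
(\lambda\operatorname{osc}_{15Q}f)^p\le\ell^{-1/2}\sum_{x\in17Q}g(x),\qquad g(x)=C\lambda^p\sum_{e\ni x}|\nabla_ef|^p.
$$

For $y\ge0$ we have $\lfloor y\rfloor\le\lfloor y^p\rfloor$. Lemma A.1 with $a=\frac12$ therefore bounds the total contribution of these blocks by $C\sum_xg(x)^{D/p}\le C\lambda^D\operatorname{Cap}$. ∎

### A.2 A moving cut

**Lemma A.3.** *Let $f:V\to[0,1]$ equal one on $B$. Put*

$$
G=\{f\ge2/3\},\qquad K(f)=\sum_Q\lfloor3T\operatorname{osc}_{15Q}f\rfloor.
$$

*In a summary network of depth $T$, the output $Y_B$ is determined by $X_G$ and a fixed list $M$ of at most $K(f)$ summaries. If the maps are continuous, the following also hold.*

1. *For every $X$, and every space $E$ of perturbations vanishing on $G$ with $\dim E>2wK(f)$, each centered sphere of $E$ contains a $v$ with $Y_B(X+v)=Y_B(X-v)$.*
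2. *At points of differentiability, the Jacobian of $Y_B$ with respect to the inputs outside $G$ has rank at most $2wK(f)$.*

*Proof.* Let $\theta_t=\frac23+\frac t{3T}$ and $G_t=\{f\ge\theta_t\}$, so that $G=G_0\supset\dots\supset G_T\supset B$. Put the layer-$t$ summary of $Q$ in $M$ whenever

$$
Q\not\subset G_{t-1}\quad\text{and}\quad15Q\cap G_t\ne\varnothing.
$$

By (1), every summary read by a token of $G_t$ at layer $t$ either belongs to $M$ or is computed from states on $G_{t-1}$. By induction, $(X_G,M)$ determines the states on $G_t$ after layer $t$.

If the summary of $Q$ is listed at layer $t$, then $[\theta_{t-1},\theta_t]\subset[\min_{15Q}f,\max_{15Q}f]$. This occurs for at most $\lfloor3T\operatorname{osc}_{15Q}f\rfloor$ layers, which gives the count.

For (1), apply the Borsuk–Ulam theorem to $v\mapsto M(X+v)$. For (2), a Jacobian $J$ of larger rank would be injective on such a space $E$. Then $Y_B(X+v)-Y_B(X-v)=2Jv+o(\|v\|)$ would be nonzero on every sufficiently small sphere of $E$, contradicting (1). ∎

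*Proof of Theorem 4.1.* Apply Lemma A.3 to the potential. Then $G\cap A=\varnothing$, and Lemma A.2 gives $K(f)\le C\Psi$. ∎

### A.3 Relaying through mean pooling

A *chain* is a sequence of disjoint nonempty token sets $S_1,\dots,S_k$ such that $S_j$ is a union of members of $\mathcal P_x$ for every $j<k$ and $x\in S_{j+1}$. It *carries $m$ pairs* if there are distinct $a_1,\dots,a_m\in A$ and distinct $b_1,\dots,b_m\in B$ with

$$
a_i\in S_{\alpha_i},\qquad b_i\in S_{\beta_i},\qquad\alpha_i<\beta_i.
$$

**Lemma A.4.** *Suppose there are $n$ chains on disjoint sets of tokens, each carrying $m$ pairs and having at most $T-m$ sets. Then $R_T(A\to B)\ge nmw/14$. Also, a summary network of depth $T$ can copy all $nm$ inputs $X_{a_i}\in\mathbb R^w$ to their destinations exactly, publishing only zeros and copies of input coordinates.*

*Proof.* Give each token four registers of dimension $h=\lfloor(w-7)/4\rfloor\ge w/14$: data $v$, bus $u$, inbox $r$, and output $o$. The positional embedding is zero on these registers and sets seven control coordinates, which no layer changes.

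- Assign distinct unit vectors $\xi_S\in\mathbb R^2$ to all sets in the chains. Tokens in $S$ have key code $\xi_S$, and other tokens have key code zero.
- Tokens in $S_{j+1}$ have query code $\xi_{S_j}$ and flag $\delta=0$. All other tokens have query code zero and $\delta=1$.
- Token $a_i$ has send time $\sigma=i+\alpha_i$, and $b_i$ has receive time $\rho=i+\beta_i$. All other times are zero.

Every head uses the key code as its key and $\lambda\sqrt d$ times the query code as its query. The values hold $u$, and the attention output is added to $r$. For $x\in S_{j+1}$, the product $\xi_{S_j}^\top\bar k_Q$ equals one when $Q\subset S_j$ and is smaller otherwise. As $\lambda\to\infty$, the weights (2) tend to $|Q|/|S_j|$ on the members of $\mathcal P_x$ inside $S_j$. In the limit, $x$ therefore reads the mean of $u$ over $S_j$.

Define

$$
\chi(z)=-(z+2)_++2(z+1)_+-2(z-1)_++(z-2)_+.
$$

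For $|z|<1$ and integer $k$, we have $\chi(z+3k)=z\,\mathbf 1_{k=0}$. The feed-forward part of layer $t$ performs the simultaneous coordinatewise updates

$$
u\leftarrow\chi(r+3\delta)+\chi(v+3(\sigma-t)),\qquad o\leftarrow o+\chi(r+3(\rho-t)),\qquad r\leftarrow0.
$$

Near zero, the residual copies of $u$ and $r$ are cancelled using $-z=3-(z+3)_+$. These updates need $14h\le4w$ hidden units.

At input zero, all registers remain zero and no ReLU is at its kink, so the network is differentiable there. Its Jacobian from data to output registers is polynomial in the attention weights, and hence converges as $\lambda\to\infty$. To compute the limit, let $U_j^t$ be the mean of the bus on $S_j$ after layer $t$. With $U_0^t=U_j^0=0$,

$$
U_j^t=U_{j-1}^{t-1}+\sum_{i:\ \alpha_i=j,\ i+j=t}\frac{v_{a_i}}{|S_j|}.
$$

Thus $U_j^{i+j}=v_{a_i}/|S_{\alpha_i}|$ for $j\ge\alpha_i$. Token $b_i$ stores this vector at layer $i+\beta_i\le T$. The limiting Jacobian has rank $nmh$, and a nonzero minor of that order remains nonzero for large finite $\lambda$.

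For the summary network, route pair $i$ through one token in each of $S_{\alpha_i},\dots,S_{\beta_i}$, from $a_i$ to $b_i$. At layer $i+j+1$, the message moves from $S_j$ to $S_{j+1}$. It is published by the block of the receiver's partition that contains the sender. This block lies in $S_j$, so no two messages use the same block in the same layer. ∎

### A.4 From capacity to a flow of small load

Let $(A,B)$ be $s$-resolved, and call the blocks of side $s$ *cells*. The cells form a coarse grid with regions $A',B'$, potential $f'$, and capacity $\operatorname{Cap}'$. Identify cell $z$ with $z+[0,1]^D$. The continuum capacity is the infimum of $\int|\nabla F|^D$ over Lipschitz functions on $[0,L/s]^D$ that equal zero on the cells of $A$ and one on the cells of $B$.

**Lemma A.5.** *The token, coarse, and continuum capacities are comparable.*

*Proof.* At each cell corner, let $F$ be the value of $f'$ at an incident cell, chosen in $A'\cup B'$ when possible. Interpolate multilinearly. No cell of $A$ shares a corner with a cell of $B$, so $F$ is admissible for the continuum problem and $x\mapsto F(x/s)$ is admissible in (3).

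On cell $z$, each partial derivative of $F$ is bounded by the oscillation $\omega_z$ of $f'$ over cells within distance one of $z$. Both energies are therefore at most $C\sum_z\omega_z^D$. Connecting these neighboring cells by paths of bounded length gives $\sum_z\omega_z^D\le C\operatorname{Cap}'$.

Conversely, let $\bar f(z)$ be the mean of an admissible $f$ over cell $z$. Jensen's inequality gives

$$
|\bar f(z+e_i)-\bar f(z)|^D\le\frac1s\sum_{x\in\text{cell }z}\ \sum_{j=0}^{s-1}|f(x+(j+1)e_i)-f(x+je_i)|^D.
$$

Each edge appears at most $s$ times, and all lie in the two cells. Summing over $z$ and $i$ yields $\operatorname{Cap}'\le2\operatorname{Cap}$. In the continuum, the same argument bounds the left side by $\int|\partial_iF|^D$ over the two cells. ∎

Call a token *central* if all coordinates of its offset in its cell lie in $[s/4,3s/4)$. Given weighted walks, the *load* $g(x)$ is the total weight of the walks that visit $x$. Put $q=D/(D-1)$.

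**Lemma A.6.** *There is $\varepsilon=\varepsilon(D)>0$ with the following property. For $1\le\tau\le s$, there are finitely many positively weighted walks from central tokens of $A$ to central tokens of $B$ whose total weight $\Phi$ and load $g$ satisfy*

$$
\Phi=\varepsilon\tau^{D-1}\operatorname{Cap},\qquad\max_xg(x)\le3^{-D},\qquad\sum_xg(x)^q\le C\tau^D\operatorname{Cap}.
$$

*Proof.* Orient coarse edges toward increasing $f'$ and give them current $J_e=|\nabla_ef'|^{D-1}\le1$. The first-order condition for $f'$ says that current is conserved outside $A'\cup B'$. There are no directed cycles of positive current, and no current enters $A'$ or leaves $B'$. Repeatedly subtracting a path thus decomposes $J$ into paths $\gamma$ from $A'$ to $B'$, with weights $\nu(\gamma)$. The potential rises by one along each path, so

$$
\sum_\gamma\nu(\gamma)=\sum_eJ_e|\nabla_ef'|=\operatorname{Cap}'.
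$$

The coarse load satisfies $g'(z)\le\sum_{e\ni z}J_e\le2D$, and consequently $\sum_zg'(z)^q\le C\operatorname{Cap}'$.

Let $Z$ be the set of central offsets whose coordinate sum is divisible by $s/2$. Then $|Z|=(s/2)^{D-1}$, and each axis-parallel line contains at most one point of $Z$. For each $\gamma$ and $\zeta\in Z$, join the successive tokens $sz+\zeta$, $z\in\gamma$, by straight segments. Give this walk weight

$$
\eta\,\tau^{D-1}\nu(\gamma)/|Z|,\qquad\eta=\varepsilon\operatorname{Cap}/\operatorname{Cap}'.
$$

The total weight is $\Phi$. A token $x$ in cell $z$ is visited only if $z\in\gamma$ and its offset differs from $\zeta$ in at most one coordinate. At most $D$ choices of $\zeta$ qualify, so

$$
g(x)\le D\eta\,(2\tau/s)^{D-1}g'(z).
$$

Lemma A.5 gives $\eta\le C\varepsilon$, so a small $\varepsilon$ ensures $g\le3^{-D}$. Raising the last display to the power $q$ and summing over the $s^D$ tokens of every cell gives $\sum_xg(x)^q\le C\tau^D\operatorname{Cap}'\le C\tau^D\operatorname{Cap}$. ∎

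### A.5 Proof of the capacity law

*Proof of Theorem 4.2.* The hypothesis gives $\Psi\le2T^D\operatorname{Cap}$, so Theorem 4.1 supplies the upper bound. For the lower bound, take the walks of Lemma A.6, with $\tau$ to be chosen.

First, we adapt a partition to the flow. Call $Q$ *heavy* if $3Q$ meets both regions, or if the walks meeting $3Q$ have total weight greater than one. If $Q$ is heavy and $3Q\subset3Q'$, then $Q'$ is heavy. The whole grid is heavy. No singleton is heavy, because the regions are at distance greater than two and $g\le3^{-D}$. Starting from $V$, split heavy blocks into their children until none remain. The resulting *leaves* partition $V$. No leaf meets both regions, and each meets walks of total weight at most one.

Second, we count the leaves. If $5Q$ meets both regions, the potential has oscillation one on $15Q$. By Lemma A.2 with $\lambda=1$, there are at most $C(\operatorname{Cap}+\kappa)$ such blocks. For any other heavy $Q$, every walk meeting $3Q$ has an endpoint outside $5Q$, and so visits at least $\ell_Q$ distinct tokens of $5Q$. Hence $\ell_Q^{-1}\sum_{x\in5Q}g(x)>1$. Lemma A.1 with $a=1$ bounds the number of these blocks by $C\sum_xg(x)^q$. Every leaf has a heavy parent, so

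$$
\#\{\text{leaves}\}\le C(\tau^D\operatorname{Cap}+\kappa). \tag{6}
$$

Third, call two leaves adjacent if a grid edge joins them. We claim that every simple path of adjacent leaves is a chain. Let $Q,Q'$ be adjacent and $x\in Q'$. If $Q$ were not a union of members of $\mathcal P_x$, some $P\in\mathcal P_x$ would strictly contain it, since dyadic blocks are nested or disjoint. This block $P$ was split, so it is heavy and $\ell_P>1$. It also lies within distance one of $Q'$. There are two cases.

- If $\ell_{Q'}\le\ell_P$, then $x\in Q'\subset3P$, contradicting (1).
- If $\ell_{Q'}\ge2\ell_P$, then $3P\subset3Q'$. This makes $Q'$ heavy, although it is a leaf.

Fourth, we find many short chains. Consider paths from leaves containing a central token of $A$ to leaves containing a central token of $B$. A set of leaves meeting all these paths meets all the weighted walks, so it has at least $\Phi$ members. By Menger's theorem there are at least $\Phi$ disjoint paths. At least half of them have at most twice the average length. By (6), their lengths are at most

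$$
C_1\Big(\tau+\frac{\kappa}{\tau^{D-1}\operatorname{Cap}}\Big),
$$

where $C_1\ge1$ depends only on $D$. Set $\tau=T/(4C_1)$ and $T_0=(4C_1)^D$. The hypotheses give $1\le\tau\le s$ and bound this length by $T/4+T_0/4\le T/2$.

Finally, each such chain $Q_1,\dots,Q_k$ carries $m=\lfloor T/4\rfloor$ pairs. Let $Q_1,\dots,Q_\alpha$ be its longest initial run of leaves meeting $A$, and $Q_\beta,\dots,Q_k$ its longest final run of leaves meeting $B$. No leaf meets both regions, so $\alpha<\beta$. The connected set $Q_1\cup\dots\cup Q_{\alpha+1}$ contains a central token of $A$ and a token outside $A$. It therefore contains at least $s/4\ge m$ tokens of $A$, all in the initial run. Similarly, the final run contains at least $m$ tokens of $B$.

Lemma A.4 now gives

$$
R_T(A\to B)\ge\frac\Phi2\Big\lfloor\frac T4\Big\rfloor\frac w{14}\ge c\,wT^D\operatorname{Cap}.\qquad∎
$$

### A.6 Patches and opposite quarters

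*Proof of Proposition 4.3.* Both regions are connected, so $\kappa=\log_2(L/s)+2$. On the coarse grid, a path of two edges joins them, and the indicator of the complement of $A'$ has energy $D$. Thus $2^{1-D}\le\operatorname{Cap}'\le D$, and Lemma A.5 gives $\operatorname{Cap}\asymp1$.

Restrict first to the corner subgrid of side $4s$. There $\kappa=4$, so the construction of Appendix A.5 applies in either direction when $T\ge T_1$. For a token $x$ in this subgrid, its subgrid partition is the restriction of $\mathcal P_x$. The chains therefore remain chains in $V$, and both bandwidths are at least $cwT^D$.

For $\ell=s,2s,\dots,L/4$, the blocks $2\ell e_1+\{0,\dots,\ell-1\}^D$ are disjoint, lie in $B$, and belong to $\mathcal P_x$ for every $x\in A$. There are $n=\log_2(L/s)-1$ of them. Since $nT\le s^D$, we can assign each its own set of $T-2$ tokens in $A$. This produces $n$ chains of length two, each carrying $T-2$ pairs from $B$ to $A$. Lemma A.4 gives $R_T(B\to A)\ge cwT\log(L/s)$, and Theorem 4.1 gives the matching upper bound.

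To bound $R_T(A\to B)$ from above, follow the proof of Lemma A.3 with $f(x)=\min(1,\operatorname{dist}(x,A)/s)$. Every listed block meets the block $W=V\setminus B$, and so either lies in $W$ or contains it. In an SFA transformer, the means over any block containing $W$ are determined by the means over $W$ and the states on $B\subset G_{t-1}$. All larger blocks can thus be replaced by one summary per layer. Since $\operatorname{osc}_{15Q}f\le15\ell_Q/s$, the list has length at most

$$
T+\sum_{\text{dyadic }\ell\ge s/(45T)}\Big(\frac{2s}\ell\Big)^D\frac{45T\ell}s\le CT^D.
$$

The rank argument of Lemma A.3 completes the proof. ∎

*Proof of Corollary 5.1.* The pair is $L/4$-resolved, with $\kappa=2$ and, by Lemma A.5, $\operatorname{Cap}\asymp1$. Theorem 4.2 covers $T_1\le T\le L/4$. For larger $T$, append identity layers and use $R_T\le w|A|$.

With full attention, give every token its own unit key code, let its query be the code of its mirror image, and use the data register as the value. As in Lemma A.4, large logits give rank at least $wN/56$ in one layer.

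For the second claim, note that $\Psi\le CT^D$. If $N/4>Cw\Psi$, Theorem 4.1 provides a unit input $v$ supported on $A$ with $Y_B(v)=Y_B(-v)$. The two targets are at distance two, so one of the errors is at least one. ∎

### A.7 Mutual information and covariance

*Proof of Theorem 5.2.* Apply Lemma A.3 to the potential $f$ and, with the regions exchanged, to $1-f$. The sets $G=\{f\ge2/3\}$ and $G'=\{f\le1/3\}$ are disjoint. The output $Y_B$ is determined by $(X_G,M)$ and $Y_A$ by $(X_{G'},M')$, where each list has at most $K=K(f)\le C\Psi$ summaries.

For the first bound, data processing and the chain rule give, in bits,

$$
I(Y_A;Y_B)\le I(X_{G'};X_G)+I(X_{G'};M\mid X_G)+I(M';X_G,M\mid X_{G'})\le4bwK.
$$

The first term vanishes by independence, and the other two are bounded by the entropies of $M$ and $M'$.

For the second bound, let $\Pi$ project onto the inputs on $G$. By Lemma A.3, both $\partial Y_A\,\Pi$ and $\partial Y_B\,(\mathrm{Id}-\Pi)$ have rank at most $2wK$ almost everywhere. Hence

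$$
\partial Y_A(X)\,\partial Y_B(X_\rho)^\top=\partial Y_A(X)\,\Pi\,\partial Y_B(X_\rho)^\top+\partial Y_A(X)\,(\mathrm{Id}-\Pi)\,\partial Y_B(X_\rho)^\top
$$

has rank at most $4wK$. Its operator norm is at most $\Lambda^2$, so its nuclear norm is at most $4wK\Lambda^2$. Identity (5) and convexity of the norm prove the bound.

For attainment, use the chains of Appendix A.5, which carry at least $cT^D\operatorname{Cap}$ pairs in total. By Lemma A.4, a summary network can output $Y_{b_i}=X_{a_i}$ for every pair and $Y_x=X_x$ elsewhere. With independent uniform $b$-bit input coordinates, each pair contributes $bw$ bits of mutual information. With Gaussian inputs, the map is $\sqrt2$-Lipschitz, and each pair contributes $w$ unit singular values to the cross-covariance. ∎
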